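# The Exact Range of Gaussian Equivalence for Ridge Regression with Right-Rotationally Invariant Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features are usually analyzed by replacing the activation with an affine function plus independent noise. Luo's thesis conjectures that this Gaussian equivalence extends to right-rotationally invariant weights for most choices of singular values. We determine which choices these are.

We assume Gaussian inputs, a linear teacher with Gaussian noise, a fixed positive ridge penalty, and a sample size proportional to the width $p$. The weight columns have norms tending to one, and the activation is bounded and Lipschitz with a nonzero linear part. Let $s$ be the squared singular values normalized to sum to one, and let $k$ be the degree of the first nonlinear Hermite term. Equivalence holds for all problem parameters if and only if $p\,s_{I_1}\cdots s_{I_k}\to0$ in probability, where the indices are drawn independently from $s$.

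We compute the limiting training and test errors on both sides of this boundary. Power laws $s_a\propto a^{-\delta}$ on order $p$ indices satisfy the criterion for $0\le\delta<1$. At $\delta=1$, exactly a fraction $1/j!$ of the noise from each nonlinear degree $j$ disappears. We also prove the thesis's conjectured $\ell_\infty$ bound for weights of polylogarithmic operator norm.

## 0 Introduction

The random features model is one of the simplest in which the parameter count can be varied separately from the data. Its tractability rests on Gaussian equivalence. For i.i.d. Gaussian weights $F$, regression on $\sigma(F^\top x)$ has the same limiting errors as regression on $\mu_0\mathbf 1+\mu_1F^\top x+\mu_2z$, where $z$ is independent noise.

Weights with other spectra are of interest, partly because those of trained networks are often heavy-tailed [MM21]. Chapter 5 of [Luo24] therefore takes $F=Q^\top DO$ with $O$ Haar distributed. It reduces the argument of [HL20] to an $\ell_\infty$ bound on the fitted coefficients, and conjectures that this bound holds for most $D$. It leaves open how large the class of valid spectra can be.

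We answer this question for weights whose column norms tend to one, in the setting of Section 2.1. Equivalence can survive an operator norm of $p^{1/2-\varepsilon}$. For an activation such as $\tanh$, it can also fail at operator norm $p^{1/3}$. The deciding quantity is the law of a product of randomly sampled squared singular values.

Section 1 reviews earlier work. Section 2 states the limiting errors and deduces the criterion and examples. Section 3 contains the proofs, with one spectral computation deferred to Appendix A.

## 1 The existing theory

**Bounded spectra.** The errors for independent isotropic weights were computed in [MM19]. Equivalence for general losses was proved in [HL20] and [MS22]. The first uses a bounded operator norm and column inner products of order $p^{-1/2}$ up to logarithms. The second assumes uniformly sub-Gaussian features. Resolvent equivalents for given weights or data are also available under norm bounds [LLC18; LP23; Fan+26]. For bounded $D$, equivalence of the ridge errors is to be expected from these works. Our contribution concerns unbounded $D$ and the converse.

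**Higher degrees.** For isotropic inputs in dimension $r$, the degree-$k$ part of a kernel stops acting as noise once the matrix size reaches $r^k$ [LY22; HLM24]. Our flat example is the Haar analogue of this transition. The exponent $(k-1)/(2k)$ in Corollary 2.3 also appears for a single learned spike in [Mon+24]. The failure of equivalence in [Wen+25] has a different source, a low-dimensional non-Gaussian component.

**Anisotropy.** For power-law inputs, [WL25] relates kernel eigenvalues to products of input eigenvalues. For a Hermite kernel and exponents below one, it shows that the small products act as an additional ridge. Related spectra and learning curves are studied in [PXZ26; RWL26]. A deterministic equivalent for independently sampled features, under a concentration assumption on the eigenfunctions, is given in [DLM24].

These works suggest the form of our correction term $\Theta$. To our knowledge, they give neither the errors for the dependent columns of $Q^\top DO$ nor a necessary and sufficient condition on $D$.

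## 2 When Gaussian equivalence fails

### 2.1 Preliminaries

We observe $n$ independent pairs with
$$x_i\sim\mathsf N(0,I_d),\qquad y_i=\xi^\top x_i+\epsilon_i,\qquad \epsilon_i\sim\mathsf N(0,\sigma_\epsilon^2),$$
where $\xi$ is a deterministic unit vector and the noise is independent of the inputs. The weights are $F=Q^\top DO\in\mathbb R^{d\times p}$. The orthogonal matrix $Q$ and the diagonal matrix $D$ are deterministic, $\mathsf{Tr}(D^\top D)=p$, and $O$ is Haar on $\mathbb O(p)$, independent of the data. We let $n/p\to\alpha\in(0,\infty)$ and place no separate restriction on $d$.

Let $d_1,\dots,d_p$ be the singular values, padded with zeros. Set
$$s_a=d_a^2/p,\qquad \eta=\max_a s_a,\qquad \zeta_{k,p}=p\,s_{I_1}\cdots s_{I_k},$$
where $I_1,I_2,\dots$ are independent with $\mathbb P(I_j=a)=s_a$.

Expand $\sigma=\sum_kc_kh_k$ in orthonormal Hermite polynomials. Write $\mu_0=c_0$, $\mu_1=c_1$, $\mu_2^2=\sum_{k\ge2}c_k^2$, and $k_*=\min\{k\ge2:c_k\ne0\}$. We compare the *nonlinear* and *linearized* features
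$$\sigma(F^\top x)\qquad\text{and}\qquad\mu_0\mathbf 1+\mu_1F^\top x+\mu_2z,$$
where $z\sim\mathsf N(0,I_p)$ is drawn afresh for each point. "Gaussian equivalence" always refers to this linearization.

For either choice of features $\phi$ and fixed $\lambda>0$, let
$$\mathcal E_{\rm train}=\frac1p\min_w\Big\{\sum_{i=1}^n\Big(y_i-\frac{w^\top\phi_i}{\sqrt p}\Big)^2+\lambda\|w\|^2\Big\},\qquad
\mathcal E_{\rm test}=\mathbb E_{\rm new}\Big(y_{\rm new}-\frac{\hat w^\top\phi_{\rm new}}{\sqrt p}\Big)^2,$$
where $\hat w$ is the minimizer. We use three assumptions.

- **(A1)** $\eta\to0$.
- **(A2)** $\sigma$ is Lipschitz and not affine, and $\mu_1\ne0$.
- **(A3)** Either $\sigma$ is bounded or $\eta=O(1/\log p)$.

The columns $f_j$ of $F$ satisfy $\mathsf{Var}\|f_j\|^2=\frac{2p}{p+2}(\sum_as_a^2-1/p)$. Thus (A1) says exactly that $\|f_j\|\to1$ in probability, which is the normalization underlying $\mu_0,\mu_1,\mu_2$. Assumption (A3) is used only for the nonlinear test error.

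### 2.2 The limiting errors

By compactness, every subsequence has a further subsequence along which the following holds.

- **(A\*)** The measure $p^{-1}\sum_a\delta_{d_a^2}$ converges weakly to $\nu$ on $[0,\infty)$. The spectral measure of $FF^\top$ at $\xi$ converges weakly to $\vartheta$ on $[0,\infty]$. Each $\zeta_{k,p}$ converges in law to a variable $\zeta_k\in[0,\infty]$.

For $g>0$ define, with $1/\infty=0$,
$$\Theta(g)=\sum_{k\ge2:\,c_k\ne0}c_k^2\,\mathbb E\Big[\frac1{1+k!\,c_k^2\,g\,\zeta_k}\Big].\tag{2.1}$$

**Theorem 2.1.** *Assume (A1), (A2) and (A\*). The system*
$$g=\int\frac{\nu(dt)}{\omega+\mu_1^2t},\qquad \omega=\kappa+\Theta(g),\qquad \alpha=\frac\lambda\kappa+1-\kappa g\tag{2.2}$$
*has a unique positive solution $(g,\omega,\kappa)$. Put*
$$\Phi(\lambda)=\frac1\kappa\Big(\sigma_\epsilon^2+\int\frac{\omega}{\omega+\mu_1^2t}\,\vartheta(dt)\Big).$$
*Then $\kappa$ and $\Phi$ are analytic in $\lambda>0$. For the nonlinear features, in probability,*
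$$\mathcal E_{\rm train}\to\lambda\Phi(\lambda)\qquad\text{and, under (A3),}\qquad\mathcal E_{\rm test}\to-\alpha\kappa^2\Phi'(\lambda).$$
*For the linearized features, both conclusions hold with $\Theta\equiv\mu_2^2$.*

### 2.3 The criterion

**Theorem 2.2.** *Under (A1)–(A3), the following are equivalent.*

1. *$\zeta_{k_*,p}\to0$ in probability.*
2. *The nonlinear and linearized training errors differ by $o_{\mathbb P}(1)$ for all $\alpha,\lambda,\sigma_\epsilon$ and all teacher sequences.*
3. *The same holds for the test errors.*

*Moreover, suppose (A\*) holds with $\mathbb P(\zeta_{k_*}>0)>0$. For every $\alpha$, $\lambda$ and $\vartheta$, the limiting training errors differ at all but at most one value of $\sigma_\epsilon^2$. The same is true of the test errors when $\alpha\ge1$ and $\lambda$ lies outside a discrete subset of $(0,\infty)$.*

*Proof.* We may work along subsequences satisfying (A\*). Since $\zeta_{k+1,p}\le\zeta_{k,p}$, statement 1 gives $\Theta\equiv\mu_2^2$, and hence statements 2 and 3.

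If statement 1 fails, some subsequence has $\mathbb P(\zeta_{k_*}>0)>0$. There $\Theta(g)<\mu_2^2$ for all $g>0$. For fixed $\kappa$, the first two equations of (2.2) read
$$1=\int\frac{\nu(dt)}{g\kappa+g\Theta(g)+g\mu_1^2t}.\tag{2.3}$$
Since $g\Theta(g)$ is nondecreasing, the right side decreases strictly from $\infty$ to $0$. Its unique root therefore satisfies $g(\kappa)>g_{\rm lin}(\kappa)$.

The function $\lambda/\kappa+1-\kappa g(\kappa)$ is strictly decreasing by Proposition 3.5 below. Hence $\kappa(\lambda)<\kappa_{\rm lin}(\lambda)$. The limiting training errors are affine in $\sigma_\epsilon^2$, with the distinct slopes $\lambda/\kappa$ and $\lambda/\kappa_{\rm lin}$.

For the test errors the slopes are $\alpha\kappa'$ and $\alpha\kappa_{\rm lin}'$. If $\alpha\ge1$, then (2.2) gives $\kappa_{\rm lin}^2\,g_{\rm lin}(\kappa_{\rm lin})\le\lambda$, so $\kappa_{\rm lin}\to0$ as $\lambda\to0$. Thus $\kappa_{\rm lin}-\kappa$ is positive, analytic and nonconstant. Its derivative has only isolated zeros. □

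### 2.4 Examples

**Corollary 2.3 (Sharp exponents).** *Under (A1)–(A3), equivalence holds if $\sum_as_a^2=o(p^{-1/k_*})$. In particular, it holds if*
$$\|F\|_{\rm op}=o\big(p^{(k_*-1)/(2k_*)}\big).$$
*Neither $o$ can be replaced by $O$. If $F$ has exactly $r$ nonzero singular values, all equal, then equivalence holds if and only if $r/p^{1/k_*}\to\infty$.*

*Proof.* We have $\mathbb E\zeta_{k,p}=p(\sum_as_a^2)^k$ and $\sum_as_a^2\le\|F\|_{\rm op}^2/p$. In the flat case $\zeta_{k,p}=p/r^k$, and $r=\lceil p^{1/k_*}\rceil$ shows sharpness. □

**Corollary 2.4 (Power laws).** *Assume (A2). Let $s_a\propto a^{-\delta}$ for $a\le r$ and $s_a=0$ otherwise, where $r\asymp p$. Equivalence holds for $0\le\delta<1$ and fails for $\delta=1$. At $\delta=1$, the nonlinear errors agree up to $o_{\mathbb P}(1)$ with those of the linearized model in which $\mu_2^2$ is replaced by*
$$\sum_{k\ge2}c_k^2\Big(1-\frac1{k!}\Big).$$

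*Proof.* Assumptions (A1) and (A3) hold since $\eta=O(1/\log p)$.

For $\delta<1$ we have $ps_a\le C(p/a)^\delta$ and $\mathbb P(I_1\le\varepsilon p)\le C\varepsilon^{1-\delta}$. So $ps_{I_1}$ is tight, and $\zeta_{k,p}\le\eta\,ps_{I_1}\to0$ in probability for $k\ge2$.

For $\delta=1$, the variables $\log I_j/\log p$ converge in law to independent uniform variables $U_j$ on $[0,1]$. Hence
$$\frac{\log\zeta_{k,p}}{\log p}\Rightarrow1-U_1-\dots-U_k.$$
Thus $\zeta_k=\infty$ with probability $1/k!$, the volume of the simplex, and $\zeta_k=0$ otherwise. Substitute this into (2.1). □

*Remark 1.* For ReLU, the exponent $\delta=1$ reduces the noise variance from about $0.091$ to $0.051$. For $\delta$ just below one, equivalence holds although $\|F\|_{\rm op}\asymp p^{\delta/2}$ and $\sum_as_a^2\asymp p^{2\delta-2}$ far exceed their values in the flat counterexample. No threshold on either quantity characterizes equivalence.

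*Remark 2.* The linearized prediction can be wrong by an arbitrarily large factor. Take a flat spectrum of rank $\lceil\log p\rceil$, a teacher in the range of $F$, and $\sigma_\epsilon>0$. Then $\Theta\equiv0$, $\nu=\delta_0$ and $\vartheta=\delta_\infty$, so $\kappa=\lambda/\alpha$ and $\mathcal E_{\rm test}\to\sigma_\epsilon^2$.

At $\alpha=1$ the linearized model instead has $\lambda=\kappa^2/(\kappa+\mu_2^2)$. Its limiting test error grows like $\sigma_\epsilon^2\mu_2/(2\sqrt\lambda)$ as $\lambda\to0$.

### 2.5 The bounded $\ell_\infty$ property

The conjecture in [Luo24, (5.6)] concerns the problems along a Lindeberg path. Let $A$ have rows $\phi_i^\top/\sqrt p$, with any fixed subset of rows linearized and the rest nonlinear. Let $w^*$ minimize
$$\|y-Aw\|^2+\lambda\|w\|^2+\tau_1w^\top\Sigma_{\rm lin}w+\tau_2\sqrt p\,\mu_1\xi^\top Fw,$$
where $\Sigma_{\rm lin}=\mu_1^2F^\top F+\mu_2^2I$, $|\tau_1|\,\|\Sigma_{\rm lin}\|_{\rm op}\le\lambda/2$ and $|\tau_2|\le1$.

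**Theorem 2.5.** *Let $\sigma$ be Lipschitz, $p\ge4$ and $L\ge2$. Suppose $\xi$ lies in the span of the eigenvectors of $FF^\top$ with eigenvalue at most $L^2$. For $2\le q\le p$, every coordinate of $w^*$ and of $y-Aw^*$ has $L^q$ norm at most $CL^2\sqrt q$. The constant does not depend on $p$, $D$, $L$, $q$ or the subset of linearized rows. Consequently, for large $p$,*
$$\mathbb P\big(\|w^*\|_\infty>eCL^2\log p\big)\le p\,e^{-(\log p)^2}.$$

When $\|F\|_{\rm op}\le\operatorname{polylog}p$, this proves the conjectured bound for every teacher. It also applies at $\delta=1$ to teachers orthogonal to the top $p/\log p$ directions. In that case the fitted coefficients are delocalized and equivalence still fails.

## 3 Errors beyond bounded spectra

### 3.1 Notation and Setup

Rotate the inputs, and add unused coordinates if $d<p$. Merge the label noise and any coordinates beyond the $p$th into one standard Gaussian coordinate, indexed by $0$, with $d_0=0$. Then $X$ has columns indexed by $0,\dots,p$, and $y=X\xi$ with $\|\xi\|$ bounded. Under (A\*),
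$$\sum_{a=0}^p\xi_a^2\delta_{d_a^2}\to\vartheta+\sigma_\epsilon^2\delta_0.$$
The arguments below apply to any bounded $\xi$ for which the left side converges. Write
$$u_a=Xe_a/\sqrt p,\qquad o_a=O^\top e_a,\qquad XF/\sqrt p=\sum_{a\ge1}d_au_ao_a^\top.$$

We treat both models together by taking $A=(\sigma(XF)+\rho Z)/\sqrt p$, with $Z$ standard Gaussian. Either $\rho=0$, or $\sigma$ is replaced by $t\mapsto\mu_0+\mu_1t$ and $\rho=\mu_2$. From now on $\Theta$ denotes $\rho^2$ plus the sum (2.1) for the activation in use.

Define
$$M=\lambda(AA^\top+\lambda)^{-1},\quad N=\lambda(A^\top A+\lambda)^{-1},\quad P=(AA^\top+\lambda)^{-1}A,\quad m=\mathsf{Tr}M/p.$$
The three matrices have bounded operator norms. Their derivatives in a direction $E$ of $A$ are
$$dM=-MEP^\top-PE^\top M,\quad dN=-NE^\top P-P^\top EN,\quad dP=\lambda^{-1}MEN-PE^\top P.\tag{3.1}$$
The residual vector is $r=My$, and $\mathcal E_{\rm train}=y^\top My/p$. Finally, set
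$$U_{ab}=u_a^\top Mu_b,\qquad V_{ab}=u_a^\top Po_b,\qquad W_{ab}=o_a^\top No_b,\qquad\Lambda=1+\|X\|_{\rm op}/\sqrt p.$$
The Gaussian operator norm bound gives $\|\Lambda^2\|_{L^q}\le C$ for $q\le p$.

We repeatedly use the *flip at $a$*, which changes the signs of $u_a$ and $o_a$. It preserves $A$ and the law of $(X,O,Z)$. In particular, $\mathbb EU_{ab}=\mathbb EW_{ab}=0$ for $a\ne b$.

### 3.2 Useful Results

The first lemma combines the logarithmic Sobolev inequality on the special orthogonal group [Mec19, Chapter 5] with the moment bound of [AS94].

**Lemma 3.1.** *Let $G$ be standard Gaussian and let $R$ be independent and Haar on $\mathbb{SO}(\ell)$, $\ell\ge3$. For locally Lipschitz $f(G,R)$ and $q\ge2$,*
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\||\nabla f|\big\|_{L^q},\qquad|\nabla f|^2=\|\nabla_Gf\|^2+\ell^{-1}\|\nabla_Rf\|_F^2,$$
*where $C$ is absolute.*

**Lemma 3.2.** *Each of $U_{ab}$, $V_{ab}$, $W_{ab}$, $M_{ij}$, $m$, $y^\top My/p$ and $\|r\|^2/p$ has variance at most $C\eta$.*

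*Proof.* These quantities are unchanged when the same two columns of $O$ and of $Z$ are swapped. We may therefore take $O$ Haar on $\mathbb{SO}(p)$. We have
$$\|dA\|_F\le Cp^{-1/2}\big(\|D\|_{\rm op}\|dX\|_F+\|dZ\|_F+\|X\|_{\rm op}\|D\|_{\rm op}\|dO\|_F\big).$$
Since $\|D\|_{\rm op}^2=p\eta\ge1$, (3.1) bounds each gradient by $C\Lambda^3\sqrt\eta$. Apply Lemma 3.1. □

Every entry of $XF$ has a density, so $\sigma'(XF)$ is defined almost surely and the chain rule applies. Let $J=\sigma'(XF)-\mu_1\mathbf 1\mathbf 1^\top$, and let $\circ$ denote the entrywise product.

**Lemma 3.3.** *For $u=u_a$ or $u=\mathbf 1/\sqrt p$, every fixed moment of $\|J\circ(uo_b^\top)\|_{\rm op}$ tends to zero, uniformly in $a,b$.*

*Proof.* By (A1), $\|f_1\|,\|f_2\|\to1$ in probability. Conditioning on the first column of $O$ gives $\mathbb E(f_1^\top f_2)^2\le2\sum_as_a^2\to0$. So the conditional law of $(f_1^\top x,f_2^\top x)$ tends to $\mathsf N(0,I_2)$ in total variation, in probability.

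The function $\sigma'$ is bounded and has Gaussian mean $\mu_1$. Hence $\mathbb E[J_{11}J_{12}\mid F]\to0$ in $L^2$. The rows of $J$ are independent given $F$, so
$$\mathbb E\|J\|_{\rm op}^4\le\sum_{j,j'}\mathbb E\Big(\sum_iJ_{ij}J_{ij'}\Big)^2=o(p^4).$$
Let $u^>$ and $o_b^>$ retain only the entries exceeding $t/\sqrt p$ in absolute value. Then
$$\|J\circ(uo_b^\top)\|_{\rm op}\le t^2\|J\|_{\rm op}/p+C\big(\|u^>\|+\|u\|\|o_b^>\|\big).$$
Both $\mathbb E\|u^>\|^2$ and $\mathbb E\|o_b^>\|^2$ are at most $C/t^2$. Letting $p\to\infty$ and then $t\to\infty$ gives convergence in probability. The left side is at most $C\Lambda$, so its moments converge too. □

The next lemma uses the spectrum of the spherical Radon transform, as in [KR11].

**Lemma 3.4.** *For $p\ge3$ and $\varphi\in L^2(S^{p-1})$,*
$$\mathsf{Var}\sum_j\varphi(Oe_j)\le2p\,\mathsf{Var}\,\varphi(Oe_1).$$

*Proof.* Given $Oe_1$, the column $Oe_2$ is uniform on the orthogonal equator. By the Funk–Hecke formula, averaging over equators annihilates odd spherical harmonics. It multiplies those of even degree $j\ge2$ by
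$$(-1)^{j/2}\frac{1\cdot3\cdots(j-1)}{(p-1)(p+1)\cdots(p+j-3)}.$$
This has modulus at most $1/(p-1)$. So each of the $p(p-1)$ cross covariances is at most $\mathsf{Var}\,\varphi(Oe_1)/(p-1)$. □

The nonlinear part of the activation enters the limits only through the following result, proved in Appendix A.

**Proposition 3.5.** *Under the assumptions of Theorem 2.1, the root of (2.3) has the form $g(\kappa)=\int\chi(dt)/(t+\kappa)$ for a probability measure $\chi$ on $[0,\infty)$. Hence $\lambda/\kappa+1-\kappa g(\kappa)$ decreases strictly from $\infty$ to $0$, and (2.2) has a unique positive solution. At that solution, $m\to\lambda/\kappa$ in probability.*

### 3.3 Delocalization

*Proof of Theorem 2.5.* Let $\mathcal S=\{a\ge1:d_a\le L\}$. The trace normalization gives $|\mathcal S|\ge3p/4$. Replace $O$ by $RO$, where $R$ is an independent Haar element of the special orthogonal group on the coordinates in $\mathcal S$. This preserves the law. Condition on the original $O$ and on the columns of $X$ outside $\mathcal S\cup\{0\}$.

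Put $H=A^\top A+\lambda+\tau_1\Sigma_{\rm lin}$, so that $H\succeq A^\top A+\lambda/2$. Then
$$w^*=H^{-1}\big(A^\top y-\tfrac12\tau_2\sqrt p\,\mu_1F^\top\xi\big).$$
Both $w^*$ and $r^*=y-Aw^*$ are linear in $\xi$. For $a\in\mathcal S$, flipping at $a$ and at one other index of $\mathcal S$ preserves the conditional law and negates the coefficient of $\xi_a$. For $a=0$, negate column $0$ alone. Hence $w^*$ and $r^*$ have conditional mean zero.

The matrices $H^{-1}$, $AH^{-1}$ and $AH^{-1}A^\top$ have bounded norms, so $\|w^*\|+\|r^*\|\le C\Lambda L\sqrt p$. A unit tangent step in the remaining variables, in the metric of Lemma 3.1, has
$$\|dR\|_F\le C/\sqrt p,\qquad\|dA\|_F\le C\Lambda L/\sqrt p,\qquad\|\tau_1\,d\Sigma_{\rm lin}\|_{\rm op}\le C/\sqrt p.$$
Differentiating gives
$$dw^*=H^{-1}\big(dA^\top r^*-A^\top dA\,w^*+A^\top dy-\tau_1d\Sigma_{\rm lin}w^*-\tfrac12\tau_2\sqrt p\,\mu_1dF^\top\xi\big)$$
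and $dr^*=dy-dA\,w^*-A\,dw^*$. Both have norm at most $C\Lambda^2L^2$.

Apply Lemma 3.1 conditionally and integrate its $q$th power. The tail bound follows from Markov's inequality at $q=(\log p)^2$ and a union bound. □

### 3.4 The training error

Write $U_a,V_a,W_a$ for the expectations of $U_{aa},V_{aa},W_{aa}$. By the flips, $\mathbb E\mathcal E_{\rm train}=\sum_a\xi_a^2U_a$. Also $U_0=\mathbb Em$, since $u_0$ is independent of $A$.

**Large singular values.** We claim that, uniformly over $a$ with $d_a>0$,
$$U_a\le C/d_a^2+o(1).\tag{3.2}$$
Use $w=o_a/(\mu_1d_a)$ in $U_{aa}=\min_w\{\|u_a-Aw\|^2+\lambda\|w\|^2\}$. It then suffices to show
$$\mathbb E\big(o_a^\top\sigma(F^\top x)-\mu_1d_ax_a\big)^2\le C+o(1)d_a^2.$$

Fix $x$ and put $t^2=\sum_bs_bx_b^2$. We have $o_a^\top\sigma(F^\top x)=\sum_j\varphi(Oe_j)$, where $\varphi(v)=v_a\sigma(\sum_bd_bx_bv_b)$. By Lemma 3.4, its variance over $O$ is at most $C(1+t^2)$. By rotational symmetry, its mean is
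$$d_ax_a\,\mathbb E[\gamma\,\sigma(t\gamma)]/t,\qquad\gamma=\sqrt p\,O_{11}.$$
The factor $\mathbb E[\gamma\sigma(t\gamma)]/t$ is bounded by the Lipschitz constant of $\sigma$. It tends to $\mu_1$ in probability, because $t\to1$ and $\gamma\Rightarrow\mathsf N(0,1)$ with bounded moments. Averaging over $x$ proves (3.2).

**Bounded singular values.** Fix $L$. All errors below are uniform over indices $a,b\ge1$ with $d_a,d_b\le L$.

Let $B=\sigma'(XF)\circ(\mathbf 1o_a^\top)/\sqrt p$ and $h=(M_{ii})_i/\sqrt p$. Then $\|B\|_F\le C$ and $\partial A/\partial X_{ia}=d_ae_ie_i^\top B$. Gaussian integration by parts and (3.1) give
$$U_a=\mathbb Em-d_a\mathbb E[h^\top BP^\top u_a]-\frac{d_a}{\sqrt p}\mathbb E\sum_i(PB^\top)_{ii}(Mu_a)_i,$$
$$V_a=\frac{d_a}\lambda\mathbb E[h^\top BNo_a]-\frac{d_a}{\sqrt p}\mathbb E\sum_i(PB^\top)_{ii}(Po_a)_i.$$
The last term in each line is $O(p^{-1/2})$ by Cauchy–Schwarz. By Lemma 3.3, $\|B^\top h-\mu_1m\,o_a\|\to0$ in $L^2$. Proposition 3.5 therefore gives
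$$U_a=\frac\lambda\kappa(1-\mu_1d_aV_a)+o(1),\qquad V_a=\frac{\mu_1d_a}\kappa W_a+o(1).\tag{3.3}$$

Next take $a\ne b$, and differentiate along the rotation $do_a=o_b$, $do_b=-o_a$. By Lemma 3.3,
$$dA=\mu_1(d_au_ao_b^\top-d_bu_bo_a^\top)$$
up to an error whose operator norm has vanishing moments. Haar invariance gives $\mathbb E\,dW_{ab}=0$, which by (3.1) becomes
$$\mathbb E\big[W_{bb}-W_{aa}+\mu_1d_bW_{aa}V_{bb}-\mu_1d_aV_{aa}W_{bb}+\mu_1W_{ab}(d_bV_{ba}-d_aV_{ab})\big]=o(1).$$
By Lemma 3.2 the expectations of products factor up to $o(1)$, and $\mathbb EW_{ab}=0$. Substituting (3.3) yields
$$W_b(\kappa-\mu_1^2d_a^2W_a)=W_a(\kappa-\mu_1^2d_b^2W_b)+o(1).\tag{3.4}$$

The numbers $W_a$ lie in $[0,1]$. Their average is $\mathbb Em+1-n/p$, which tends to $\kappa g>0$ by (2.2). At most $p/L^2$ indices have $d_a>L$. We can therefore choose $b=b(p)$ with $d_b$ bounded and $W_b\ge\kappa g/2$.

Pass to any subsequence on which $\kappa/W_b-\mu_1^2d_b^2$ has a limit $\tilde\omega$. For every fixed $L$, (3.4) gives
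$$W_a(\tilde\omega+\mu_1^2d_a^2)=\kappa+o(1).$$
Since $0\le W_a\le1$, this forces $\tilde\omega+\mu_1^2d_a^2\ge\kappa-o(1)$. Dividing, averaging over $a$, and letting $L\to\infty$ shows that $g=\int\nu(dt)/(\tilde\omega+\mu_1^2t)$, with positive denominators. Strict monotonicity gives $\tilde\omega=\omega$. Hence (3.3) becomes
$$U_a=\frac\lambda\kappa\cdot\frac\omega{\omega+\mu_1^2d_a^2}+o(1).$$

By (3.2), and since $L$ is arbitrary, this holds uniformly over all $a$. Summing against $\xi_a^2$ and applying Lemma 3.2 proves $\mathcal E_{\rm train}\to\lambda\Phi(\lambda)$.

### 3.5 The test error

The functions $\lambda\mapsto\mathbb E\,y^\top(AA^\top+\lambda)^{-1}y/p$ are Stieltjes transforms of positive measures of bounded mass, and they converge to $\Phi$. By Vitali's theorem, $\Phi$ is analytic and their derivatives converge. In particular $|\Phi'|\le\Phi/\lambda$. Taking $\xi=e_0$ shows that $1/\kappa$ is analytic. With Lemma 3.2, we obtain
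$$\|r\|^2/n\to-\lambda^2\Phi'(\lambda)/\alpha\quad\text{in }L^2.\tag{3.5}$$

Append a set $T$ of one or two test points to the sample, and form $A$, $M$ and $r$ for the enlarged sample. The preceding limits are unchanged. By the Schur complement formula, the errors of the original predictor at these points are
$$\Delta_T=(M_{TT})^{-1}r_T,\qquad\|(M_{TT})^{-1}\|_{\rm op}\le1+\|A_T\|_F^2/\lambda,\tag{3.6}$$
where $A_T$ consists of the new rows. The norm $\|A_T\|_F$ has bounded moments of every fixed order.

**Teachers supported on $\{d_a\le L\}$.** Take two test points, labelled $1$ and $2$. Exchangeability gives $\mathbb EM_{11}\to\lambda/(\alpha\kappa)$ and $\mathbb EM_{12}^2\le1/(n+1)$. By Lemma 3.2, $M_{TT}\to\lambda I/(\alpha\kappa)$ in probability.

Theorem 2.5 bounds every fixed moment of $r_i$. Thus (3.6) gives $\Delta_i-(\alpha\kappa/\lambda)r_i\to0$ in $L^4$. By exchangeability and (3.5), $\mathbb Er_1^2$ tends to the limit in (3.5), and $\mathbb Er_1^2r_2^2$ tends to its square.

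The two test points are independent given the training data and $F$. So $\mathbb E\mathcal E_{\rm test}=\mathbb E\Delta_1^2$ and $\mathbb E\mathcal E_{\rm test}^2=\mathbb E\Delta_1^2\Delta_2^2$. It follows that $\mathcal E_{\rm test}\to-\alpha\kappa^2\Phi'$ in $L^2$.

**Teachers supported on $\{d_a>L\}$.** Take one test point, and let $\Omega=\{\|A_T\|_F^2\le C_0\}$ for a large constant $C_0$. By (3.6), exchangeability and (3.2),
$$\mathbb E[\Delta^2\mathbf 1_\Omega]\le C\,\mathbb E\|r\|^2/p\le C\,\mathbb E\,y^\top My/p\le C/L^2+o(1).$$
There are three cases for the complement.

- If $\sigma$ is bounded and $\rho=0$, then $\Omega^c$ is empty.
- In the linearized model, $\Delta$ is Gaussian given the training data and $F$, and $\Omega^c$ has conditional probability at most $C/C_0$. Cauchy–Schwarz gives $\mathbb E[\Delta^2\mathbf 1_{\Omega^c}]\le\frac12\mathbb E\Delta^2$.
- If $\rho=0$ and $\eta=O(1/\log p)$, use $\|A_T\|_F\le C+C(\sum_as_ax_a^2)^{1/2}$. The square root is $\sqrt\eta$-Lipschitz, so Gaussian concentration gives $\mathbb P(\Omega^c)\le p^{-4}$. Since $\|\hat w\|\le C\|y\|$, we have $\mathbb E\Delta^4\le Cp^2$. Hence $\mathbb E[\Delta^2\mathbf 1_{\Omega^c}]\to0$.

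In each case $\mathbb E\mathcal E_{\rm test}\le C/L^2+o(1)$.

**General teachers.** Split $\xi$ at a level $L$ such that $L^2$ is not an atom of $\vartheta$. The predictor is linear in $\xi$, so $\sqrt{\mathcal E_{\rm test}}$ is a seminorm in $\xi$. The part above $L$ contributes at most $C/L^2$ to $\Phi$, and hence to $|\Phi'|$. The triangle inequality and $L\to\infty$ complete the proof of Theorem 2.1. □

## 4 What Remains

The results concern squared loss, linear teachers and fixed $\lambda>0$. The limit $\lambda\to0$ in Remark 2 is taken after $p\to\infty$. Theorems 2.1 and 2.2 do not cover spectra violating (A1), where the column norms remain random. When the criterion fails, we have shown that the training errors separate at every aspect ratio, but have shown this for the test errors only when $\alpha\ge1$.

## A Proof of Proposition 3.5

For a positive semidefinite $p\times p$ matrix $B$, write $g_B(z)=p^{-1}\mathsf{Tr}(B+z)^{-1}$ for $z>0$. With $\|\cdot\|_*$ the trace norm, we use
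$$|g_B(z)-g_{B'}(z)|\le\min\Big\{\frac{\operatorname{rank}(B-B')}{pz},\frac{\|B-B'\|_*}{pz^2}\Big\},\tag{A.1}$$
$$\|\Psi^\top\Psi-\Psi'^\top\Psi'\|_*\le\|\Psi-\Psi'\|_F\,(\|\Psi\|_F+\|\Psi'\|_F).\tag{A.2}$$

We also use the law of addition of random matrices [PV00], evaluated on the negative real axis.

**Lemma A.1.** *Let $B,Y$ be positive semidefinite, with $B$ deterministic and $\mathbb E\,\mathsf{Tr}(B+Y)=O(p)$. Suppose their spectral distributions converge weakly in probability to deterministic laws with transforms $\bar g_B,\bar g_Y$. Let $O'$ be an independent Haar matrix. For each $\kappa>0$, $g_{Y+O'^\top BO'}(\kappa)$ converges in probability to a number $g$, and there are $\omega,\omega'\ge\kappa$ with*
$$g=\bar g_B(\omega)=\bar g_Y(\omega'),\qquad\omega+\omega'=\kappa+1/g.$$

### A.1 Gram matrices of independent vectors

The following is the argument of [BZ08], arranged to need no bound on $\ell\|\Gamma\|_{\rm op}$.

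**Lemma A.2.** *Let $\psi_1,\dots,\psi_\ell$ be i.i.d. vectors with Gram matrix $\mathcal G$ and second moment $\Gamma$. Suppose that $\mathsf{Tr}\,\Gamma\le C$, $\|\Gamma\|_{\rm op}\le C\eta$, and $\mathsf{Var}(\psi_1^\top B\psi_1)\le C\eta\|B\|_{\rm op}^2$ for all $B$. Let $\ell\to\infty$ and $\eta\to0$. Then $\ell^{-1}\mathsf{Tr}(\mathcal G+z)^{-1}$ has vanishing variance, and its mean $v$ satisfies*
$$1/v=z+\mathsf{Tr}\,\Gamma(I+\ell v\Gamma)^{-1}+o(1).$$
*The error is uniform over such laws and over $z$ in compact subsets of $(0,\infty)$.*

*Proof.* Replacing one vector changes $\mathcal G$ by rank at most two. The Efron–Stein inequality therefore bounds the variance by $C/\ell$.

Let $H=(I+z^{-1}\sum_i\psi_i\psi_i^\top)^{-1}$, and let $H_i$ omit the $i$th term. The diagonal entries of $(\mathcal G+z)^{-1}$ are
$$v_i=1/(z+\psi_i^\top H_i\psi_i).$$
Jensen's inequality gives $1/(z+C)\le v\le1/z$. Also $\|H-H_i\|_*\le1$. Each $v_i$ is thus within $C\sqrt\eta$ in $L^2$ of the common variable $1/(z+\mathsf{Tr}\,\Gamma H)$. Since their average concentrates,
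$$v_i-v\to0\ \text{in }L^2,\qquad\mathbb E\,\mathsf{Tr}\,\Gamma H=1/v-z+o(1).$$

The Sherman–Morrison formula gives $I=H+\sum_iv_iH_i\psi_i\psi_i^\top$. Take the trace against $B=\Gamma(I+\ell v\Gamma)^{-1}$, for which $\ell\|B\|_{\rm op}\le1/v$. This gives
$$\begin{aligned}\mathsf{Tr}B&=\mathbb E\,\mathsf{Tr}BH+\ell\,\mathbb E[v_1\psi_1^\top BH_1\psi_1]\\&=\mathbb E\,\mathsf{Tr}BH+\ell v\,\mathbb E\,\mathsf{Tr}\,\Gamma BH+o(1)=\mathbb E\,\mathsf{Tr}\,\Gamma H+o(1).\qquad\square\end{aligned}$$

### A.2 The feature covariance

Let $\Sigma=\mathsf{Cov}(\sigma(F^\top x)+\rho z\mid F)$. We show that $g_\Sigma(\kappa)$ converges in probability to the root of (2.3).

Fix a degree $K$, on which constants may depend. Let $\Theta_K$ be $\Theta$ with its sum stopped at $K$. Put $\gamma_{aj}=\sqrt p\,O_{aj}$. For $T\subset\{1,\dots,p\}$ of size $k$, define
$$\beta_T=k!\,c_k^2\prod_{a\in T}s_a,\qquad\gamma_T=\Big(\prod_{a\in T}\gamma_{aj}\Big)_{j\le p}.$$
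All sums over $T$ below have $2\le|T|\le K$. Note that $\sum_T\beta_T\le C$ and $\sum_{T\ni a}\beta_T\le Cs_a$.

**Step 1: a multilinear expansion.** Write $f_1^\top x=\sum_at_a$, where $t_a=\sqrt{s_a}\,\gamma_{a1}x_a$. Represent $(\gamma_{a1})_a$ as $\sqrt p\,G/\|G\|$ with $G$ standard Gaussian. By (A1),
$$\sum_at_a\Rightarrow\mathsf N(0,1),\qquad\sum_at_a^2\xrightarrow{\mathbb P}1,\qquad\sum_at_a^j\xrightarrow{\mathbb P}0\quad(j\ge3).$$
All these sums have bounded moments of every fixed order. Newton's identities then give
$$h_k\Big(\sum_at_a\Big)-\sqrt{k!}\sum_{a_1<\dots<a_k}t_{a_1}\cdots t_{a_k}\to0\quad\text{in }L^2.$$

Up to rank one, $\Sigma-\rho^2I$ is the Gram matrix in $L^2(x)$ of the functions $\sigma(f_j^\top x)-\mu_0$. The multilinear monomials in $x$ are orthonormal. By (A.1) and (A.2), we may replace $\Sigma$ by
$$\Sigma_K=\rho^2I+\mu_1^2F^\top F+\sum_T\beta_T\gamma_T\gamma_T^\top.$$
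The $L^1$ error in $g_\Sigma(\kappa)$ is at most $C'(\sum_{k>K}c_k^2)^{1/2}+o(1)$, where $C'$ does not depend on $K$.

**Step 2: terms containing a light index.** Let $\mathcal H=\{a:d_a^2>\eta^{-1/2}\}$, so that $|\mathcal H|\le p\sqrt\eta=o(p)$. If $T\not\subset\mathcal H$, then $p\beta_T\le C\sqrt\eta$, because $|T|\ge2$. Set
$$\Sigma'=\sum_{T\not\subset\mathcal H}\beta_T\gamma_T\gamma_T^\top,\qquad\beta'=\sum_{T\not\subset\mathcal H}\beta_T.$$
We claim that $\mathbb E\|\Sigma'-\beta'I\|_F^2=o(p)$.

With $G$ in place of the first column of $\gamma$, the entry $\Sigma'_{11}$ has mean $\beta'$ and variance at most $C\sum_{T\cap T'\ne\emptyset}\beta_T\beta_{T'}\le C\eta$. Since $\|G\|^2/p\to1$ and all fixed moments are bounded, $\Sigma'_{11}-\beta'\to0$ in $L^2$.

For $\Sigma'_{12}$, condition on the first column. The terms with $|T|=k$ form a homogeneous polynomial $\Pi$ of degree $k$ in the second column. Let $G^\perp$ be the projection of a fresh standard Gaussian $G$ orthogonally to the first column. Then
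$$\mathbb E\,\Pi(\gamma_{\cdot2})^2\le C\,\mathbb E\,\Pi(G^\perp)^2\le C\,\mathbb E\,\Pi(G)^2\le C\sum_{T\not\subset\mathcal H}\beta_T^2\gamma_{T,1}^2.$$
The first inequality uses homogeneity and the representation $\gamma_{\cdot2}=\sqrt p\,G^\perp/\|G^\perp\|$. The second holds because evaluation at zero is bounded, in Gaussian $L^2$, on univariate polynomials of degree at most $k$.

Hence $\mathbb E(\Sigma'_{12})^2\le C\sqrt\eta/p$, which proves the claim. By (A.1), we may replace $\Sigma'$ by $\beta'I$.

**Step 3: terms containing only heavy indices.** Let
$$Y=(\rho^2+\beta')I+\sum_{T\subset\mathcal H}\beta_T\gamma_T\gamma_T^\top.$$
Realize the rows $O_{\mathcal H}$ as $(GG^\top)^{-1/2}G$, where $G$ is now an $|\mathcal H|\times p$ standard Gaussian matrix. Then
$$\mathbb E\|\sqrt p\,O_{\mathcal H}-G\|_F^2\le p\,\mathbb E\|GG^\top/p-I\|_F^2=|\mathcal H|(|\mathcal H|+1).$$
By symmetry, each entry has mean squared error at most $(|\mathcal H|+1)/p\to0$. Define $G_T$ in the same way as $\gamma_T$. Hölder's inequality gives $\mathbb E(\gamma_{T,j}-G_{T,j})^2\to0$, uniformly in $T$. By (A.1) and (A.2), we may compute $g_Y$ with $G$ in place of $\gamma$.

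The sum in $Y$ is then the Gram matrix of the i.i.d. vectors $\psi_j=(\sqrt{\beta_T}\,G_{T,j})_{T\subset\mathcal H}$, which have $\Gamma=\operatorname{diag}(\beta_T)$. For fixed $u$, Cauchy–Schwarz gives
$$\Big(\frac{\partial(u^\top\psi_1)}{\partial G_{a1}}\Big)^2\le C\eta\Big(1+\sum_{b\in\mathcal H}s_bG_{b1}^2\Big)^K\sum_{T\ni a}u_T^2.$$
Sum over $a$ and evaluate at $u=(B+B^\top)\psi_1$. The Gaussian Poincaré inequality gives $\mathsf{Var}(\psi_1^\top B\psi_1)\le C\eta\|B\|_{\rm op}^2$.

Apply Lemma A.2 at $z+\rho^2+\beta'$. It shows that $g_Y(z)$ concentrates around a number $v$ satisfying
$$\frac1v=z+\rho^2+\sum_T\frac{\beta_T}{1+pv\beta_T}+o(1)=z+\Theta_K(v)+o(1).$$
The first equality uses $p\beta_T\le C\sqrt\eta$ for $T\not\subset\mathcal H$. The second uses
$$\sum_{|T|=k}\frac{\beta_T}{1+pv\beta_T}=c_k^2\,\mathbb E\Big[\frac{\mathbf 1(I_1,\dots,I_k\text{ distinct})}{1+k!\,c_k^2\,v\,\zeta_{k,p}}\Big]$$
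and the fact that a repeated index has probability $O(\eta)$.

The function $vz+v\Theta_K(v)$ is strictly increasing, so the limiting equation has one root. Since $\mathbb E\,\mathsf{Tr}Y=O(p)$, the spectral distribution of $Y$ converges weakly in probability, and
$$1/\bar g_Y(z)=z+\Theta_K(\bar g_Y(z)).\tag{A.3}$$

**Step 4: adding the linear part.** The matrix $Y$ depends only on $O_{\mathcal H}$. Take a Haar matrix $O'$ independent of these rows. Choose an orthogonal $R$, depending measurably on $O_{\mathcal H}$ and $O'_{\mathcal H}$ alone, such that $O'_{\mathcal H}R=O_{\mathcal H}$ and $R$ fixes every vector orthogonal to both sets of rows.

Given both sets of rows, the remaining rows of $O'R$ form a uniform orthonormal basis of the complement of $O_{\mathcal H}$. We may therefore take $O=O'R$. Then $F^\top F-O'^\top D^\top DO'$ has rank at most $4|\mathcal H|=o(p)$.

Apply Lemma A.1 with $B=\mu_1^2D^\top D$. It gives $g_{\Sigma_K}(\kappa)\to g_K$, where
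$$g_K=\int\frac{\nu(dt)}{\omega+\mu_1^2t},\qquad\omega=\kappa+\frac1{g_K}-\omega'=\kappa+\Theta_K(g_K),$$
and the last equality is (A.3) at $z=\omega'$.

As $K\to\infty$, $\Theta_K\to\Theta$ uniformly and $g_K$ stays in a compact subset of $(0,\infty)$. So $g_K$ tends to the unique root $g(\kappa)$ of (2.3). By Step 1, $g_\Sigma(\kappa)\to g(\kappa)$ in probability. Since $\mathsf{Tr}\,\Sigma\le Cp$, the limit is the transform of a probability measure $\chi$ on $[0,\infty)$.

### A.3 From the covariance to the sample

Condition on $F$ and center the rows of $A$. This is a rank-one change, so it alters $m$ by $O(1/p)$. The centered rows are i.i.d. with $\Gamma=\Sigma/p$, and each is a $C\sqrt\eta$-Lipschitz function of a standard Gaussian vector. The Poincaré inequality verifies the hypotheses of Lemma A.2, uniformly in $F$.

Apply that lemma with $\ell=n$ and $z=\lambda$, and put $\kappa_p=p/(nv)$. Then $\kappa_p$ lies in a fixed compact subset of $(0,\infty)$, $m-\lambda/\kappa_p\to0$ in probability, and
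$$\frac np=\frac\lambda{\kappa_p}+1-\kappa_p\,g_\Sigma(\kappa_p)+o(1).$$
The convergence $g_\Sigma\to g$ is locally uniform, since these functions are uniformly Lipschitz on compact subsets of $(0,\infty)$. The limiting right side is strictly decreasing. Hence $\kappa_p\to\kappa$ in probability, and $m\to\lambda/\kappa$. □

## References

[AS94] S. Aida and D. Stroock. "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities". *Math. Res. Lett.* 1 (1994).

[BZ08] Z. Bai and W. Zhou. "Large sample covariance matrices without independence structures in columns". *Statist. Sinica* 18 (2008).

[DLM24] L. Defilippis, B. Loureiro, and T. Misiakiewicz. *Dimension-free deterministic equivalents and scaling laws for random feature regression*. arXiv:2405.15699.

[Fan+26] Z. Fan, R. Ma, E. Paquette, and Z. Wang. *Anisotropic local law for non-separable sample covariance matrices*. arXiv:2602.17960.

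[HL20] H. Hu and Y. M. Lu. *Universality laws for high-dimensional learning with random features*. arXiv:2009.07669.

[HLM24] H. Hu, Y. M. Lu, and T. Misiakiewicz. *Asymptotics of random feature regression beyond the linear scaling regime*. arXiv:2403.08160.

[KR11] B. Klartag and O. Regev. "Quantum one-way communication can be exponentially stronger than classical communication". *STOC* (2011).

[LLC18] C. Louart, Z. Liao, and R. Couillet. "A random matrix approach to neural networks". *Ann. Appl. Probab.* 28 (2018).

[LP23] H. Latourelle-Vigeant and E. Paquette. *Dyson equation for correlated linearizations and test error of random features regression*. arXiv:2312.09194.

[Luo24] K. Luo. *High Dimensional Linear Interpolation for Structured Data*. Bachelor's thesis, Harvard University, 2024.

[LY22] Y. M. Lu and H.-T. Yau. *An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings*. arXiv:2205.06308.

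[Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[MM19] S. Mei and A. Montanari. "The generalization error of random features regression: precise asymptotics and the double descent curve". *Comm. Pure Appl. Math.* 75 (2022).

[MM21] C. Martin and M. Mahoney. "Implicit self-regularization in deep neural networks: evidence from random matrix theory and implications for learning". *J. Mach. Learn. Res.* 22 (2021).

[Mon+24] B. Moniri et al. *A theory of non-linear feature learning with one gradient step in two-layer neural networks*. arXiv:2310.07891.

[MS22] A. Montanari and B. Saeed. *Universality of empirical risk minimization*. arXiv:2202.08832.

[PV00] L. Pastur and V. Vasilchuk. "On the law of addition of random matrices". *Comm. Math. Phys.* 214 (2000).

[PXZ26] E. Paquette, K. L. Xiao, and Y. Zhu. *Power-law spectrum of the random feature model*. arXiv:2603.14578.

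[RWL26] L. Rizzi, A. Wortsman Zurich, and B. Loureiro. *Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy*. arXiv:2608.28564.

[Wen+25] G. Wen, H. Hu, Y. M. Lu, Z. Fan, and T. Misiakiewicz. *When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling*. arXiv:2512.03325.

[WL25] A. Wortsman and B. Loureiro. *Kernel ridge regression under power-law data: spectrum and generalization*. arXiv:2510.04780.
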